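# One Bit Suffices for Direct Compression in Distributed Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Direct compression replaces each transmitted state by a function of that state and of time, and changes nothing else in a distributed algorithm. Exact linear convergence under direct compression has been known only for compressors that transmit real numbers. We prove that one bit per node and round suffices. We construct an explicit two-valued compressor that depends only on the dimension and on a shared offset. With it, the consensus iteration converges linearly on every connected weighted graph. For small stepsizes, so does the primal-dual algorithm, for all smooth convex local objectives with a strongly convex sum. Convergence holds from every initial state, provided the limit avoids a null set, which a random offset ensures almost surely. If a bound on the initial error is known, a tuned version needs neither this proviso nor local convexity. In contrast, quantizers with subexponentially many convex cells fail on almost every consensus instance. Finally, with more bits, fixed in number, direct compression retains the stepsizes and almost the full rate of a general linearly convergent algorithm.

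## 1 Introduction

In distributed optimization, agents with private objective functions minimize their sum by exchanging estimates over a graph. Primal-dual and related methods converge linearly on strongly convex problems when the estimates are exchanged exactly. A digital link, however, carries finitely many bits per round, so the estimates must be compressed.

The simplest method is *direct compression*: the coupling $\sum_j L_{ij}\mathbf x_j$ becomes $\sum_j L_{ij}\mathbf C(\mathbf x_j,t)$. Applying a standard quantizer to the states leaves an error floor [2], or gives a sublinear rate when vanishing gains are used [3]. The difficulty is that the states approach an unknown point, so a quantizer with few levels does not know where to concentrate them.

The established remedy is memory. Senders and receivers maintain synchronized estimates and quantize the estimation error. This gives linear convergence for consensus, even with one bit [4], and for broad classes of optimization algorithms [5, 6]. Recent results on logarithmic bit rates also rely on such error states [7]. A second remedy is the modulo scheme of Lu and De Sa [8], which supports one bit per coordinate without extra memory. It changes the coupling, since each receiver unwraps every message using its own state, and it requires a known bound on the disagreement.

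Ren et al. [1] pointed out that exact linear convergence under direct compression was open. They introduced spatio-temporal (ST) compressors and obtained such convergence for a Lipschitz subclass that satisfies a graph-dependent condition. A nonconstant Lipschitz map has a continuum of values, so their result covers no compressor with finitely many bits. The memory-free scheme of [9] likewise transmits scalars. To our knowledge, the question has remained open for every finite bit rate.

This paper answers it at the smallest possible rate. The contributions are as follows.

- A single one-bit compressor makes the directly compressed consensus and primal-dual algorithms of [1] converge globally and linearly. The bit describes the whole vector $\mathbf x_i$. The compressor knows nothing about the graph, the number of agents, the objectives, the stepsizes or the initial error (Theorems 1 and 3). A tuned version works under the graph and objective assumptions of [1], with no exceptional set (Theorem 2).
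- Quantizers with subexponentially many convex cells cannot achieve this, however they are scaled or shifted over time. Moreover, linear convergence is the best possible order at a fixed bit rate (Proposition 1).
- With a larger fixed number of bits, direct compression retains the tuning and almost the full rate of a general linearly convergent algorithm (Theorem 4). Thus the encoder and decoder states in [5, 6] can be traded for bits.

The constructions use known tools: shrinking scales [4, 10], periodic encoding [8], smoothing a relay by dither [11], Lie bracket approximation [12–14], and time sharing among parameter guesses [15]. The main new ingredient is a double bracket of periodic Laplacian fields that contracts disagreement on every graph and at every consensus value.

Section 2 formulates the problem. Sections 3 and 4 treat one-bit consensus and optimization. Section 5 treats rate preservation, and Section 6 concludes. The proofs are in the Appendices.

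**Notations.** We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_\infty$ for the maximum norm and its induced matrix norm. The $k$-th coordinate of a vector is $[\cdot]_k$, and $\mathbf e_k$ is the $k$-th basis vector. For $\mathbf x=(\mathbf x_1,\dots,\mathbf x_n)$, put $\bar{\mathbf x}=\frac1n\sum_i\mathbf x_i$ and $\mathbf x_\perp=\mathbf x-\mathbf 1\otimes\bar{\mathbf x}$. Scalar functions act on vectors entrywise, $*$ is the entrywise product, and $\operatorname{sgn}(0)=1$. Linear convergence means an error of order $\rho^t$ for some $\rho<1$.

## 2 Problem Formulation

### 2.1 Distributed Optimization

There are $n\ge2$ agents, and agent $i$ holds $f_i:\mathbb R^d\to\mathbb R$. They seek the minimizer $s^*$ of $f=\sum_i f_i$.

**Assumption 1.** The sum $f$ is $\mu$-strongly convex, and each $\nabla f_i$ is $L_f$-Lipschitz.

**Assumption 2.** The communication graph is connected and has symmetric edge weights $a_{ij}>0$.

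Let $L$ be the Laplacian, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$. Put $\Lambda=\max\{1,\|L\|_\infty\}\ge\lambda_n$ and $L_\otimes=L\otimes I_d$. Let $\mathbf F(\mathbf x)$ stack the gradients $\nabla f_i(\mathbf x_i)$. For a map $\mathbf C:\mathbb R^d\times\mathbb N\to\mathbb R^d$, let $\mathcal C(\mathbf x,t)$ stack the vectors $\mathbf C(\mathbf x_i,t)$.

Distributed consensus with direct compression (DC-DC) is

$$\mathbf x(t+1)=\mathbf x(t)-L_\otimes\mathcal C(\mathbf x(t),t).\tag{1}$$

It preserves $\bar{\mathbf x}$. The primal-dual algorithm with direct compression (DPD-DC) [1, Algorithm 1] is

$$\begin{aligned}\mathbf x(t+1)&=\mathbf x(t)-L_\otimes\mathcal C(\mathbf x(t),t)-\kappa\big(\beta\mathbf v(t)+\eta\mathbf F(\mathbf x(t))\big),\\ \mathbf v(t+1)&=\mathbf v(t)+\beta L_\otimes\mathcal C(\mathbf x(t),t),\end{aligned}\tag{2}$$

where $\kappa,\beta,\eta>0$ and $\sum_i\mathbf v_i(0)=0$. The consensus gain $\kappa_0$ of [1] is absorbed into the weights, which are arbitrary.

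### 2.2 Finite-Bit Compressors

**Definition 1.** The map $\mathbf C$ is a *$b$-bit compressor* if $\mathbf C(\cdot,t)$ takes at most $2^b$ values for each $t$.

As in [1], the agents share the round counter and compute in exact arithmetic. A message is the index of the value $\mathbf C(\mathbf x_i,t)$. We first record what cannot be done.

**Proposition 1.** *Let Assumption 2 hold. In a) and b), suppose that $\mathbf C(\cdot,t)$ is constant on each cell of a partition of $\mathbb R^d$ into $M_t$ convex sets, where $\log M_t=o(t)$.*

*a) For almost every $\mathbf x(0)$, DC-DC does not reach consensus linearly.*

*b) Fix $\kappa,\beta,\eta$ and $\mathbf v(0)=0$, and let $f_i=\frac12\|\cdot-\mathbf y_i\|^2$. For almost every $\mathbf y\in\mathbb R^{nd}$, there is no $\mathbf x(0)$ from which DPD-DC converges linearly to $s^*$.*

*c) With any $b$-bit compressor, and for almost every $\mathbf x(0)$, DC-DC satisfies $\|\mathbf x_\perp(t)\|\ge2^{-3bt}$ for all large $t$.*

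Parts a) and b) cover sign quantizers, saturated uniform quantizers and finite nearest-neighbor codebooks, with arbitrary schedules of scales and shifts.

**Problem of Interest.** Two questions remain.

- Q1) Can any finite-bit compressor make (1) and (2) converge linearly, and how many bits are needed?
- Q2) Can a finite-bit compressor retain the stepsizes and the rate of the uncompressed algorithm?

## 3 One-Bit Compressed Consensus

### 3.1 A Commutator Compressor

Near a consensus value $s$, the field $Lg(\mathbf x)$ has linearization $g'(s)L$. If $g$ is periodic, then $g'$ has mean zero. The field therefore attracts the agents at some values of $s$ and repels them at others. We cancel this first-order effect and keep a third-order effect whose sign does not depend on $s$.

For a list of functions $\mathsf U=(g_1,\dots,g_r)$, put $\mathsf U^{-1}=(-g_r,\dots,-g_1)$. Let $\langle\mathsf U,\mathsf V\rangle$ be the concatenation $\mathsf U\mathsf V\mathsf U^{-1}\mathsf V^{-1}$. Write $\mathsf c_k(y)=\cos ky$ and $\mathsf s_k(y)=\sin ky$.

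Given an integer $N\ge1$, set $p=N$ and $q=-N-1$. Let $(g_1,\dots,g_{40})$ be the concatenation of the four lists

$$\langle-\mathsf s_p,\langle\mathsf c_q,\mathsf c_1\rangle\rangle,\quad\langle-\mathsf c_p,\langle\mathsf s_q,\mathsf c_1\rangle\rangle,\quad\langle-\mathsf c_p,\langle\mathsf c_q,\mathsf s_1\rangle\rangle,\quad\langle\mathsf s_p,\langle\mathsf s_q,\mathsf s_1\rangle\rangle.\tag{3}$$

Each function is used for $N^5$ rounds, during which it is compared with a moving threshold. For $0\le\tau<40N^5$, define

$$\varphi_N(y,\tau)=-N^{-7}\operatorname{sgn}\!\left(g_{1+\lfloor\tau/N^5\rfloor}\Big(\frac{\lfloor N^4y\rfloor}{N^4}\Big)+1-\frac{2(\tau\bmod N^3)+1}{N^3}\right).\tag{4}$$

**Proposition 2.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 2 hold and let $N\ge80\Lambda$. Suppose that $\mathbf x(\tau)\in\mathbb R^n$ satisfies*

$$\mathbf x(\tau+1)=\mathbf x(\tau)-L\varphi_N(\mathbf x(\tau),\tau)+\mathbf w(\tau),\qquad0\le\tau<40N^5,$$

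*with $\|\mathbf x_\perp(0)\|\le3N^{-1/2}$ and $\sum_\tau\|\mathbf w(\tau)\|_\infty\le N^{-5}$. Then*

$$\|\mathbf x_\perp(40N^5)\|\le(1-\lambda_2^3N^{-4})\|\mathbf x_\perp(0)\|+c_0\sqrt n\,\Lambda^4N^{-5}.$$

There is no hypothesis on the average of $\mathbf x(0)$. The estimate can thus be reused at smaller and smaller scales without locating the limit.

Fix an offset $\theta\in\mathbb R^d$. For an integer $m\ge1$ and a radius $R>0$, put

$$N=4^{\lfloor m/20\rfloor},\qquad T_m=40d\,2^m,\qquad\Delta_t=R\sqrt N\,2^{-\lfloor t/T_m\rfloor}.$$

The *commutator compressor* serves the coordinates in turn:

$$\mathbf C_{m,R}(\mathbf y,t)=\Delta_t\,\varphi_N\!\Big(\frac{[\mathbf y-\theta]_k}{\Delta_t},\ t\bmod40N^5\Big)\mathbf e_k,\qquad k=1+\Big(\Big\lfloor\frac t{40N^5}\Big\rfloor\bmod d\Big).\tag{5}$$

Its only values at time $t$ are $\pm\Delta_tN^{-7}\mathbf e_k$, so it is a one-bit compressor.

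### 3.2 A Universal Compressor

Suitable values of $m$ and $R$ depend on the instance. To avoid choosing them, divide time into phases $J=1,2,\dots$. Phase $J$ consists of consecutive runs $m=1,\dots,J$, and run $m$ lasts $\lceil2^J/m^2\rceil$ rounds. If this is the $r$-th run overall, it uses $\mathbf C_{m,R_r}$ with $R_r=2^{r^3}$, with time counted from the start of the run.

Call the resulting one-bit compressor $\mathbf C_\star$. It depends only on $d$ and $\theta$.

Most runs use the wrong $m$, and every run returns to a coarse scale. They do little damage because the coupling vanishes exactly whenever all agents send the same bit. This argument requires the limit not to be too close to the switching points.

**Definition 2.** A point $s\in\mathbb R^d$ is *regular* if there is $a>0$ such that

$$\operatorname{dist}\big([s-\theta]_k,\,2^{-j}\mathbb Z\big)\ge a\,2^{-j}(j+1)^{-2}\quad\text{for all }k\text{ and all integers }j\ge0.\tag{6}$$

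For a given $a$, the values of $s-\theta$ in a unit cube that violate (6) have measure at most $2ad\sum_j(j+1)^{-2}$. Letting $a\to0$ shows that almost every $s$ is regular. It also shows that any prescribed $s$ is regular with probability one if $\theta$ is uniform on $[0,1]^d$.

Put $c_1=c_0+41$ and

$$\epsilon_m=\frac{c_1\sqrt{nd}\,\Lambda^4}{\lambda_2^3\sqrt N},\qquad N=4^{\lfloor m/20\rfloor}.$$

**Theorem 1.** *Let Assumption 2 hold, and let $m$ be the least positive integer with $\epsilon_m\le1/6$.*

*a) If $\|\mathbf x_\perp(0)\|\le R$, then DC-DC with $\mathbf C_{m,R}$ satisfies $\|\mathbf x_\perp(t)\|\le2R\,2^{-\lfloor t/T_m\rfloor}$ for all $t$.*

*b) For every $\mathbf x(0)$ with a regular average, DC-DC with $\mathbf C_\star$ satisfies $\|\mathbf x_\perp(t)\|=\mathcal O\big(2^{-t/(8m^2T_m)}\big)$.*

Here $T_m$ is bounded by a polynomial in $n$, $d$, $\Lambda$ and $1/\lambda_2$.

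**Remark 1.** A finite-valued map moves a state by a bounded amount over any fixed time window. Hence the induced system of [1, Definition 2] cannot be uniformly globally linearly stable for a finite-bit compressor. Theorem 1 shows that direct compression can succeed without this defining property of ST compressors.

## 4 One-Bit Compressed Primal-Dual Algorithms

Define

$$\gamma=\min\Big\{\beta^2,\frac{\eta\mu}n\Big\},\qquad\omega=\frac{\gamma}{2(\beta^2+\eta L_f)},\qquad\kappa^*=\frac1{10d\gamma}\left(\frac{\omega^2\lambda_2^3}{100c_1\sqrt{nd}\,\Lambda^4}\right)^{20}.$$

Let $\mathbf s=\mathbf 1\otimes s^*$ and $\mathbf v^*=-\eta\mathbf F(\mathbf s)/\beta$. We borrow the coordinate $\mathbf z=\mathbf x_\perp+(\mathbf v-\mathbf v^*)/\beta$ from [1], and measure the error by

$$E=\|\mathbf x_\perp\|+\sqrt n\,\|\bar{\mathbf x}-s^*\|+\omega\|\mathbf z\|\ \ge\ \|\mathbf x-\mathbf s\|.$$

### 4.1 Tuned Compression

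**Theorem 2.** *Let Assumptions 1 and 2 hold. Take any $\beta,\eta>0$ and $0<\kappa\le\kappa^*$, and let $m$ be the integer with $4\le\kappa\gamma T_m<8$. If $E(0)\le R$, then DPD-DC with the one-bit compressor $\mathbf C_{m,R}$ satisfies*

$$E(t)\le3R\,2^{-\lfloor t/T_m\rfloor}\le6R\,e^{-\kappa\gamma t/12}\qquad\text{for all }t.$$

This guarantee is deterministic, holds for every location of $s^*$, and allows nonconvex $f_i$.

### 4.2 Universal Compression

The following is our main result.

**Theorem 3.** *Let Assumptions 1 and 2 hold, let every $f_i$ be convex, and let $s^*$ be regular. Take any $\beta,\eta>0$ and $0<\kappa\le\kappa^*$. From every initial state with $\sum_i\mathbf v_i(0)=0$, DPD-DC with the one-bit compressor $\mathbf C_\star$ satisfies*

$$\|\mathbf x(t)-\mathbf s\|=\mathcal O\!\left(\exp\Big(-\frac{\kappa\gamma\,t}{100\log_2^2(1/(\kappa\gamma))}\Big)\right).$$

*In particular, if $\theta$ is drawn once, uniformly from $[0,1]^d$, the conclusion holds almost surely for any given problem, wherever $s^*$ lies.*

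**Remark 2.** Universality costs a squared logarithm in the exponent, and a prefactor that depends on the instance, the initial state and $\theta$. The bound $\kappa^*$ is inverse polynomial in the problem parameters, but it is far too small for practical use. Theorems 1–3 settle what is possible with one bit. The next section removes the stepsize restriction by spending more bits.

## 5 Direct Compression at the Uncompressed Rate

In the spirit of [5, 6], consider a general algorithm with state $\xi$ and transmitted signal $\mathbf y\in\mathbb R^{nd}$:

$$\xi(t+1)=\mathcal T_t\big(\xi(t),(L_t\otimes I_d)\,\mathcal C(\mathbf y(t),t)\big),\qquad\mathbf y(t)=\mathcal Y_t(\xi(t)).\tag{7}$$

We require $L_t\mathbf 1=0$. The graphs may be directed and time-varying. The next assumption says that the uncompressed algorithm converges linearly and tolerates message errors.

**Assumption 3.** There are $y^*\in\mathbb R^d$, $\rho\in[\frac12,1)$, $A\ge1$ and functions $W_t\ge0$ such that, for all $t$, $\xi$ and $\mathbf w$, with $\mathbf y=\mathcal Y_t(\xi)$,

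$$\|\mathbf y-\mathbf 1\otimes y^*\|_\infty\le W_t(\xi),\qquad W_{t+1}\big(\mathcal T_t(\xi,(L_t\otimes I_d)(\mathbf y+\mathbf w))\big)\le\rho W_t(\xi)+A\|\mathbf w\|_\infty.$$

**Theorem 4.** *Let $\varepsilon\in(0,1)$, $R>0$ and $H=2Ad/(\varepsilon(1-\rho))$. There is a compressor, depending only on $(d,\rho,A,\varepsilon,R)$, that uses $\mathcal O(\varepsilon^{-1}d\log H)$ bits per coordinate and has the following property. For every algorithm (7) that satisfies Assumption 3 with $W_0(\xi(0))\le R$,*

$$W_t(\xi(t))\le H^{\mathcal O(d)}R\,\rho^{(1-\varepsilon)t}\qquad\text{for all }t.$$

*The implied constants are absolute.*

The compressor quantizes a continuous sawtooth whose steep segment moves every round. Each location therefore sees slope one most of the time.

**Corollary 1.** *Let Assumption 2 hold.*

*a) Let Assumption 1 hold. Suppose that, for some stepsizes, the equilibrium $(\mathbf s,\mathbf v^*)$ of the uncompressed iteration (2) is globally exponentially stable on $\{\sum_i\mathbf v_i=0\}$, with factor $\rho_0\in[\frac12,1)$. For every $\sigma\in(\rho_0,1)$ and every bound on the initial error, some compressor with a fixed number of bits gives DPD-DC the error $\mathcal O(\sigma^t)$ at the same stepsizes.*

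*b) Put $\chi=\lambda_n/\lambda_2$, $\alpha=4/(\sqrt{\lambda_n}+\sqrt{\lambda_2})^2$ and $\zeta=(\sqrt\chi-1)/(\sqrt\chi+1)$. For each $R>0$, there is a compressor with $\mathcal O(\log(n\chi))$ bits per coordinate for which the accelerated iteration*

$$\mathbf x(t+1)=\mathbf x(t)-\alpha L_\otimes\mathcal C(\mathbf x(t),t)+\zeta^2\big(\mathbf x(t)-\mathbf x(t-1)\big),\qquad\mathbf x(-1)=\mathbf x(0),$$

*satisfies $\|\mathbf x_\perp(t)\|_\infty\le(n\chi)^{\mathcal O(1)}R\,e^{-t/(4\sqrt\chi)}$ whenever $\|\mathbf x_\perp(0)\|\le R$.*

**Remark 3.** For fixed $\varepsilon$, Theorem 4 uses roughly $d$ times as many bits as the scheme with memory in [6]. The factor comes from errors passing between coordinates. It disappears when the coordinates evolve separately, as in Corollary 1b).

## 6 Conclusion

Exact linear convergence over digital links requires neither error states nor a decoder with side information. One bit, computed from the current state and the round counter, can be inserted directly into the Laplacian coupling, and a single rule serves all connected graphs. Two questions are left open. One is whether the one-bit stepsize bound can be brought close to that of the uncompressed algorithm. The other is whether the null set in Theorem 3 can be removed.

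## Appendix A. Proof of Proposition 1

*Proof of a) and b).* Fix a rational $\rho\in(0,1)$. Let $B_t$ be the set of $s\in\mathbb R^d$ for which some point $s\pm\rho^t\mathbf e_k$ lies outside the cell of $s$ at time $t$. Every line is divided into at most $M_t$ intervals by the cells. By Fubini's theorem, $B_t\cap[-r,r]^d$ has measure at most $2dM_t\rho^t(2r)^{d-1}$, which is summable in $t$.

The Borel–Cantelli lemma and convexity now give a null set $Z$ with the following property. For $s\notin Z$ and every $\rho<1$, the $\ell_1$-ball of radius $\rho^t$ about $s$ lies in one cell for all large $t$.

Suppose all agents converge linearly to some $s\notin Z$. Then $L_\otimes\mathcal C(\mathbf x(t),t)=0$ eventually. Hence $\mathbf q=\sum_tL_\otimes\mathcal C(\mathbf x(t),t)$ lies in a countable set determined by $L$ and $\mathbf C$.

In a), we have $s=\bar{\mathbf x}(0)$ and $\mathbf x_\perp(0)=\mathbf q$. In b), we have $s=\bar{\mathbf y}$, and passing to the limit in (2) gives $\eta\mathbf y_\perp=\beta^2\mathbf q$. In both cases, linear convergence forces either the average of the data into $Z$ or their disagreement into a countable set. Such data form a null set.

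*Proof of c).* The difference $\mathbf x_\perp(0)-\mathbf x_\perp(t)$ has at most $2^{nbt}$ possible values. So $\|\mathbf x_\perp(t)\|<2^{-3bt}$ confines $\mathbf x_\perp(0)$ to a set of $(n-1)d$-dimensional measure $\mathcal O(2^{nbt-3(n-1)dbt})$. This is summable, and the Borel–Cantelli lemma applies. ∎

## Appendix B. Proof of Proposition 2

In this appendix, error terms are measured in $\|\cdot\|_\infty$. For a smooth function $g$, let $X_g(\mathbf x)=Lg(\mathbf x)$. For each $g$ in (3), the $j$-th derivative of $X_g$ has multilinear norm

$$\|D^jX_g\|_\infty\le\Lambda(2N)^j,\qquad j\ge0.\tag{8}$$

Let $\Psi_h$ be the map obtained by following the flows of $X_{g_1},\dots,X_{g_{40}}$ in that order, each for time $h$.

**Step 1: from bits to flows.** Divide the rounds into $40N^2$ *sweeps* of $N^3$ rounds. Each sweep uses one function $g$. For every real $u$, counting the thresholds below $u$ shows that

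$$N^{-3}\sum_{j=0}^{N^3-1}\operatorname{sgn}\Big(u+1-\frac{2j+1}{N^3}\Big)$$

is within $N^{-3}$ of the projection of $u$ onto $[-1,1]$.

Consider a sweep that starts at $\mathbf x$. Each entry moves by at most $\Lambda N^{-4}+N^{-5}$ during the sweep, and the rounding in (4) adds at most $N^{-4}$. So the value of $g$ used by agent $i$ stays within $6\Lambda N^{-3}$ of $g(x_i)$. Since sgn is monotone, the average sign of agent $i$ is within $7\Lambda N^{-3}$ of $g(x_i)$. The sweep therefore ends at

$$\mathbf x+N^{-4}X_g(\mathbf x)+\mathcal O(\Lambda^2N^{-7})+\sum_{\text{sweep}}\mathbf w(\tau).$$

By (8), the time-$N^{-4}$ flow of $X_g$ has the same expansion without the last sum. Each such flow has Lipschitz constant at most $\exp(2\Lambda N^{-3})$. The product of all $40N^2$ constants is at most $\exp(80\Lambda/N)\le e$. Summing the propagated errors gives, with an absolute implied constant,

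$$\mathbf x(40N^5)=\Psi_{N^{-2}}(\mathbf x(0))+\mathcal O(\Lambda^2N^{-5}).\tag{9}$$

**Step 2: from flows to a bracket.** Write $[X,Y]=DY\,X-DX\,Y$. We use the classical commutator formula [12]. It states that the composition of the ten time-$h$ flows listed in $\langle g,\langle\tilde g,\hat g\rangle\rangle$ has third-order Taylor polynomial $\mathrm{id}+h^3[X_g,[X_{\tilde g},X_{\hat g}]]$ at $h=0$.

Let $\iota=\sqrt{-1}$ and $Y_k(\mathbf x)=Le^{\iota k\mathbf x}$, and extend the bracket complex-bilinearly. Put

$$Z=[Y_p,[Y_q,Y_1]].$$

Expanding $Y_k=X_{\mathsf c_k}+\iota X_{\mathsf s_k}$ shows that the four brackets in (3) sum to $-\operatorname{Im}Z$. Hence $\Psi_h$ has third-order Taylor polynomial $\mathrm{id}-h^3\operatorname{Im}Z$.

To bound the remainder, use the variables $\mathbf x'=2N\mathbf x$ and $h'=2N\Lambda h$. By (8), the rescaled fields and all their derivatives are bounded by $1$. By the variational equations and the chain rule, the fourth $h'$-derivative of the composition of forty such flows is bounded by an absolute constant for $h'\le1$.

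In the original variables, the remainder is therefore $\mathcal O(\Lambda^4N^3h^4)$. For $h=N^{-2}$ we have $h'=2\Lambda/N\le1$, and (9) becomes

$$\mathbf x(40N^5)=\mathbf x(0)-N^{-6}\operatorname{Im}Z(\mathbf x(0))+\mathcal O(\Lambda^4N^{-5}).\tag{10}$$

**Step 3: evaluating the bracket.** Put $E_k=\operatorname{diag}(e^{\iota k\mathbf x})$, so that $DY_k=\iota kLE_k$. Then $[Y_q,Y_1]=\iota L(E_1Y_q-qE_qY_1)$. Differentiating once more gives

$$\begin{aligned}Z=L\big(&q^2E_q(Y_p*Y_1)-pq\,E_pLE_qY_1\\&-E_1(Y_p*Y_q)-qE_1LE_qY_p+qE_qLE_1Y_p+pE_pLE_1Y_q\big).\end{aligned}$$

The second line contributes $\mathcal O(\Lambda^3N)$. So does replacing each of $q^2$ and $-pq$ by $N^2$.

Put $\mathbf y=E_{-1}Y_1$. Since $E_qY_1=E_{-N}\mathbf y$, we obtain

$$Z=N^2LQ\,\mathbf y+\mathcal O(\Lambda^3N),\qquad Q=\operatorname{diag}(E_{-N}Y_N)+E_NLE_{-N},$$

where $\|Q\|_\infty\le2\Lambda$. At $\mathbf x=\mathbf x(0)$ we have $|x_i-x_j|^2\le18/N$, and so

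$$y_i=\sum_ja_{ij}\big(1-e^{\iota(x_j-x_i)}\big)=\iota[L\mathbf x]_i+\mathcal O(\Lambda/N).$$

Let $M=\operatorname{Re}Q$, evaluated at $\mathbf x(0)$. Substitution into (10) yields, again with an absolute implied constant,

$$\mathbf x(40N^5)=(I-N^{-4}LML)\,\mathbf x(0)+\mathcal O(\Lambda^4N^{-5}).\tag{11}$$

**Step 4: positivity.** Put $r_{ij}=\cos(N(x_i-x_j))$. The matrix $M$ is symmetric, with entries

$$M_{ii}=\sum_ja_{ij}(2-r_{ij}),\qquad M_{ij}=-a_{ij}r_{ij}\quad(i\ne j).$$

Summing over edges gives, for every $\mathbf u\in\mathbb R^n$,

$$\mathbf u^TM\mathbf u=\sum_{\{i,j\}}a_{ij}\Big((u_i-u_j)^2+(1-r_{ij})(u_i+u_j)^2\Big)\ \ge\ \mathbf u^TL\mathbf u.$$

This holds whatever the phases $N(x_i-x_j)$ are. The symmetric matrix $LML$ therefore annihilates $\mathbf 1$, and its spectrum on $\mathbf 1^\perp$ lies in $[\lambda_2^3,2\Lambda^3]$. Since $2\Lambda^3N^{-4}\le1$, projecting (11) onto $\mathbf 1^\perp$ proves the proposition. ∎

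## Appendix C. Proof of Theorem 1a)

Write $T=T_m$, $\epsilon=\epsilon_m$, $\ell=40dN^5$ and $\nu=\lambda_2^3N^{-4}$. A *cycle* of $\ell$ rounds serves every coordinate once. Since $N^{10}\le2^m$, the ratio $T/\ell$ is an integer and is at least $N^5$. In particular,

$$\mathbf C_{m,R}(\cdot,t+T)=\mathbf C_{m,R/2}(\cdot,t).\tag{12}$$

If $\epsilon\le1$, then $N\ge80\Lambda$, $\nu\in(0,1)$, and

$$(1-\nu)^{T/\ell}\le\frac1{\nu N^5}\le\epsilon.\tag{13}$$

**Lemma 1.** *Let $\epsilon\le1$. Add a disturbance $\mathbf w(t)$ to the right side of (1), use $\mathbf C_{m,R}$, and let $\|\mathbf x_\perp(0)\|\le R$. If $t\le T$ and $\|\mathbf w(\tau)\|\le RN^{-9/2}/\ell$ for all $\tau<t$, then*

$$\|\mathbf x_\perp(t)\|\le R\big((1-\nu)^{\lfloor t/\ell\rfloor}+2\epsilon\big).$$

*Proof.* Translate by $\theta$ and divide by $\Delta_0$. In these units $R=N^{-1/2}$, and the disturbance norms in one cycle sum to at most $N^{-5}$.

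Suppose a complete cycle starts with $\|\mathbf x_\perp\|\le2R$. Outside its own turn, a coordinate is moved only by the disturbance. Its disagreement at the start of its turn is thus at most $3R$, and Proposition 2 applies. Combining the $d$ coordinates by Minkowski's inequality, the state $\mathbf x^+$ at the end of the cycle satisfies

$$\|\mathbf x_\perp^+\|\le(1-\nu)\|\mathbf x_\perp\|+\sqrt d\,(c_0\sqrt n\,\Lambda^4+1)N^{-5}\le(1-\nu)\|\mathbf x_\perp\|+\nu\epsilon R.$$

By induction, $\|\mathbf x_\perp(k\ell)\|\le R((1-\nu)^k+\epsilon)\le2R$ whenever $k\ell\le t$.

Within a cycle, the coupling moves each entry by at most $40\Lambda N^{-2}$. The whole state therefore moves by at most $41\sqrt{nd}\,\Lambda N^{-2}\le\epsilon R$, which proves the lemma. ∎

Now take $\mathbf w=0$ and $\epsilon\le1/6$. Lemma 1 and (13) give $\|\mathbf x_\perp(t)\|\le2R$ for $t\le T$, and $\|\mathbf x_\perp(T)\|\le3\epsilon R\le R/2$. Iterating with (12) proves Theorem 1a). ∎

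## Appendix D. Proof of Theorem 2

Keep the notation of Appendix C and put $G=\beta^2+\eta L_f$. Since $\mu/n\le L_f$, we have $\omega\le1/4$.

The choice of $m$ gives $2^m\ge1/(10d\kappa\gamma)$, and $\sqrt N\ge2^{m/20}/2$. Together with $\kappa\le\kappa^*$ and $\kappa\gamma T<8$, this implies $m\ge1$ and

$$\epsilon\le\frac{\omega^2}{50},\qquad\sqrt N\ge\frac{50}{\omega^2},\qquad\kappa G\le\frac4{\omega\ell N^5}\le1.\tag{14}$$

Put $e_\parallel=\sqrt n\,\|\bar{\mathbf x}-s^*\|$ and $\tilde{\mathbf F}=\mathbf F(\mathbf x)-\mathbf F(\mathbf s)$, so that $\|\tilde{\mathbf F}\|\le L_f(e_\parallel+\|\mathbf x_\perp\|)$. The primal update in (2) is (1) with the disturbance

$$\mathbf w=-\kappa\big(\beta^2(\mathbf z-\mathbf x_\perp)+\eta\tilde{\mathbf F}\big),\qquad\|\mathbf w\|\le\kappa GE/\omega.\tag{15}$$

Both $\sum_i\mathbf v_i(t)$ and $\sum_i\mathbf v_i^*$ vanish. The compressor cancels from the updates of $\bar{\mathbf x}$ and $\mathbf z$:

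$$\bar{\mathbf x}^+=\bar{\mathbf x}-\frac{\kappa\eta}n\sum_i\nabla f_i(\mathbf x_i),\qquad\mathbf z^+=\mathbf z+\mathbf w_\perp.$$

The function $f/n$ is $(\mu/n)$-strongly convex and $L_f$-smooth. A gradient step on it of size $\kappa\eta\le1/L_f$ contracts the distance to $s^*$ by the factor $1-\kappa\eta\mu/n$. Hence

$$\begin{aligned}e_\parallel^+&\le(1-\kappa\gamma)e_\parallel+\kappa G\|\mathbf x_\perp\|,\\ \|\mathbf z^+\|&\le(1-\kappa\gamma)\|\mathbf z\|+\kappa G\big(e_\parallel+\|\mathbf x_\perp\|\big).\end{aligned}$$

Let $U=e_\parallel+\omega\|\mathbf z\|$, so that $E=U+\|\mathbf x_\perp\|$. Since $\omega G=\gamma/2$,

$$U^+\le(1-\kappa\gamma/2)U+2\kappa G\|\mathbf x_\perp\|.\tag{16}$$

We prove by induction that $E(t)\le3R$ for $t\le T$. Suppose this holds before time $t$. By (14) and (15), for $\tau<t$,

$$\|\mathbf w(\tau)\|\le\frac{12R}{\omega^2\ell N^5}\le\frac{RN^{-9/2}}\ell.$$

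Lemma 1 therefore applies at all times up to $t$. Inserting its bound into (16), and using (13) and (14), gives

$$U(t)\le R\Big(e^{-\kappa\gamma t/2}+\frac{2\kappa G\ell}\nu+\frac{8G\epsilon}\gamma\Big)\le R\Big(e^{-\kappa\gamma t/2}+\frac{12\epsilon}\omega\Big)\le R\big(e^{-\kappa\gamma t/2}+0.06\big).$$

Thus $E(t)\le R(2.06+2\epsilon)\le3R$, which completes the induction.

At time $T$, the inequality $\kappa\gamma T\ge4$ and (13) give

$$E(T)\le R(e^{-2}+0.06+3\epsilon)\le R/2.$$

Iterating with (12) proves the first bound of the theorem. The second follows from $\kappa\gamma T<8$ and $(\ln2)/8>1/12$. ∎

## Appendix E. Proofs of Theorem 1b) and Theorem 3

We treat both algorithms together.

- For DC-DC, put $s=\bar{\mathbf x}(0)$ and $D=\|\mathbf x_\perp\|$. Let $m_*$ be the integer of Theorem 1.
- For DPD-DC, put $s=s^*$ and $D=\|\mathbf x-\mathbf s\|+\|\mathbf v-\mathbf v^*\|/\beta$. Let $m_*$ be the integer of Theorem 2. Note that $E/3\le D\le2E/\omega$.

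In both cases $\|\mathbf x_i-s\|\le D$ for all $i$. Call a run *good* if its parameter is $m_*$. Let $D_r$ be the value of $D$ at the start of the $r$-th run. If that run lies in phase $J$, then $J\le r\le J^2$ and the run lasts at most $2^J$ rounds. Constants below may depend on the instance and the initial state, but not on $r$ or $J$.

**Step 1: growth during any run.** Put $u(t)=\|L_\otimes\mathcal C(\mathbf x(t),t)\|$. For DC-DC we have $D^+\le D+u$.

For DPD-DC, convexity and $\kappa\eta L_f\le1$ make $\mathrm{id}-\kappa\eta\mathbf F$ nonexpansive. With $V=\|\mathbf v-\mathbf v^*\|/\beta$ and $\kappa\beta^2\le1$, this gives

$$V^+\le V+u,\qquad\|\mathbf x^+-\mathbf s\|\le\|\mathbf x-\mathbf s\|+V+u.$$

Let the $r$-th run start at time $t_r$. In both cases, summing these inequalities shows that, up to and including the end of the run,

$$D(t)\le2^{J+1}\Big(D_r+\sum_{\tau=t_r}^{t-1}u(\tau)\Big).\tag{17}$$

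Let $\delta_t$ be $N^{-4}$ times the scale in (5) that is in force at time $t$. By the rounding in (4), $\mathbf C_\star(\cdot,t)$ is constant on each half-open cube of the grid $\theta+\delta_t\mathbb Z^d$. Within a run, $\delta_t$ is a nonincreasing sequence of integer powers of two, and

$$2^{-J-2^J}\le\delta_t\le R_r,\qquad u(t)\le\sqrt n\,\Lambda\,\delta_t.\tag{18}$$

**Step 2: all late good runs succeed.** By (17) and (18),

$$D_{r+1}\le2\sqrt n\,\Lambda\,4^r(D_r+R_r).$$

Since $R_{r+1}/R_r\ge2^{3r^2}$, it follows that $D_r/R_r\to0$. So Theorem 1a), or Theorem 2, applies to the good run of every sufficiently late phase $J$. As $R_r\le2^{J^6}$, that run ends with

$$\log_2D\le-\frac{2^J}{m_*^2T_{m_*}}+J^6+\mathcal O(1).\tag{19}$$

**Step 3: a run that starts with a small error keeps it small.** Let $a$ be the constant in (6) for $s$. We claim that there is a constant $B\ge1$ such that

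$$D_r<a\,8^{-J-1}\quad\Longrightarrow\quad D(t)\le B\,32^JD_r\ \text{ up to the end of the run}.\tag{20}$$

If $\delta_t=2^{-j}\le1$, then $j+1\le2^{J+1}$ by (18). If $\delta_t\ge1$, then $\delta_t\mathbb Z\subseteq\mathbb Z$. In either case, (6) shows that $\mathbf C_\star(\cdot,t)$ is constant on the open ball about $s$ of radius $a\,4^{-J-1}\min\{1,\delta_t\}$.

If $u=0$ throughout the run, then (20) follows from (17). Otherwise, let $t'$ be the first time in the run with $u(t')\ne0$. Some agent then lies outside this ball, while (17) gives $D(t')\le2^{J+1}D_r$. Hence

$$\min\{1,\delta_{t'}\}\le8^{J+1}D_r/a<1.$$

It follows that $\delta_t\le8^{J+1}D_r/a$ for the rest of the run. By (18), the sum of $u$ over the run is at most $2^J\sqrt n\,\Lambda\,8^{J+1}D_r/a$. Substituting this into (17) proves (20).

**Step 4: the rate.** After the good run of phase $J$, there are $J$ runs up to and including the good run of phase $J+1$. The product of their factors in (20) is at most $(B\,32^{J+1})^J=2^{\mathcal O(J^2)}$.

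For large $J$, (19) and induction over these runs show that each satisfies the hypothesis of (20). Throughout these runs, therefore,

$$\log_2D(t)\le-\frac{2^J}{m_*^2T_{m_*}}+\mathcal O(J^6)\le-\frac78\cdot\frac{2^J}{m_*^2T_{m_*}}.$$

For large $J$, phase $J+1$ ends by time $\frac{\pi^2}6\,2^{J+2}+(J+1)^2\le7\cdot2^J$. Hence

$$D(t)\le2^{-t/(8m_*^2T_{m_*})}\qquad\text{for all large }t.$$

This proves Theorem 1b). For Theorem 3, use $T_{m_*}<8/(\kappa\gamma)$, $m_*\le\log_2(1/(\kappa\gamma))$ and $(\ln2)/64>1/100$. ∎

## Appendix F. Proof of Theorem 4

**Construction.** Put $\sigma=\rho^{1-\varepsilon}$. Let $K$ be the least positive integer such that

$$\rho^{-\varepsilon K}\ge2\Gamma,\qquad\text{where }\Gamma=(1+2AK)^{2d}.\tag{21}$$

Then $K\ge2$. Since $\ln(1/\rho)\ge1-\rho$, we have $K=\mathcal O(H^2)$ and $\Gamma=H^{\mathcal O(d)}$. Minimality of $K$ gives $\sigma^{-K}\le\rho^{-K}\le2(2\Gamma)^{1/\varepsilon}$.

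Let $\phi$ be the continuous $K$-periodic function with $\phi(0)=0$, slope $1$ on $[0,K-1]$, and slope $1-K$ on $[K-1,K]$. For $t=jK+k$ with $0\le k<K$, put

$$R_j=R\sigma^{jK},\qquad h_j=4\Gamma R_j,\qquad\delta_j=\frac{(1-\rho)\sigma^KR_j}{2A\Gamma},\qquad\psi_t(y)=h_j\,\phi(y/h_j-k).$$

The compressor applies $y\mapsto\delta_j\lfloor\psi_t(y)/\delta_j\rfloor$ to each coordinate. The number of values per coordinate is at most

$$\frac{Kh_j}{\delta_j}=\frac{8AK\Gamma^2\sigma^{-K}}{1-\rho},$$

whose logarithm is $\mathcal O(\varepsilon^{-1}d\log H)$.

**Convergence.** Write $W(t)=W_t(\xi(t))$, and suppose $W(jK)\le R_j$. For each coordinate of $y^*$, consider the interval of length $h_j$ centered there. It meets the interiors of at most two cells of the grid $h_j\mathbb Z$. Each cell is a steep segment of $\psi_t$ in exactly one of the rounds $jK,\dots,jK+K-1$. So in all but at most $2d$ of these rounds, $\psi_t$ has slope one on all $d$ intervals.

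Define

$$\mathbf w_i=\mathbf C(\mathbf y_i,t)-\mathbf y_i-\big(\psi_t(y^*)-y^*\big).$$

Since $L_t\mathbf 1=0$, the coupling in (7) equals $(L_t\otimes I_d)(\mathbf y+\mathbf w)$.

Suppose $W(t)\le h_j/2$, so that all signals lie in the intervals above. In a round with slope one, $\|\mathbf w\|_\infty\le\delta_j$. In an exceptional round, $\|\mathbf w\|_\infty\le KW(t)+\delta_j$, because $\psi_t-\mathrm{id}$ is $K$-Lipschitz.

By Assumption 3, $W(t+1)\le\rho_tW(t)+A\delta_j$. Here $\rho_t=\rho(1+2AK)$ in exceptional rounds and $\rho_t=\rho$ otherwise. Induction on $k\le K$ now gives

$$W(jK+k)\le\Gamma\Big(\rho^kR_j+\frac{A\delta_j}{1-\rho}\Big)=\Gamma\rho^kR_j+\tfrac12\sigma^KR_j\le2\Gamma\sigma^kR_j\le h_j/2.$$

The last inequality maintains the induction hypothesis. At $k=K$, (21) gives $W((j+1)K)\le R_{j+1}$. Thus $W(t)\le2\Gamma R\sigma^t$ for all $t$. ∎

## Appendix G. Proof of Corollary 1

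*Proof of a).* Let $\mathcal T$ be the uncompressed update on $\{\sum_i\mathbf v_i=0\}$, and put $\xi^*=(\mathbf s,\mathbf v^*)$. The map $\mathcal T$ is Lipschitz, and $\|\mathcal T^k\xi-\xi^*\|\le B\rho_0^k\|\xi-\xi^*\|$ for some $B$.

Choose $\rho\in(\rho_0,\sigma)$ and $k_0\ge1$ with $B(\rho_0/\rho)^{k_0}\le1$. Put

$$W(\xi)=\max_{0\le k<k_0}\rho^{-k}\|\mathcal T^k\xi-\xi^*\|.$$

Then $W$ is Lipschitz, $W(\xi)\ge\|\xi-\xi^*\|$, and $W(\mathcal T\xi)\le\rho W(\xi)$. A message error $\mathbf w$ adds $(-L_\otimes\mathbf w,\beta L_\otimes\mathbf w)$ to the update, which preserves $\sum_i\mathbf v_i=0$. So Assumption 3 holds. Apply Theorem 4 with $\varepsilon$ chosen so that $\rho^{1-\varepsilon}=\sigma$.

*Proof of b).* The coordinates evolve separately and the average is preserved. We may therefore take $d=1$, $y^*=\bar{\mathbf x}(0)$ and $\xi=(\mathbf x_\perp(t),\mathbf x_\perp(t-1))$. The uncompressed update $\mathcal T$ is orthogonally similar to the direct sum of the blocks

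$$\begin{pmatrix}1+\zeta^2-\alpha\lambda_i&-\zeta^2\\1&0\end{pmatrix},\qquad i\ge2.$$

Since $\alpha\lambda_i\in[(1-\zeta)^2,(1+\zeta)^2]$, each block has norm at most $3$ and eigenvalues of modulus $\zeta$. The Schur form gives $\|\mathcal T^k\|\le\zeta^k+3k\zeta^{k-1}$ for $k\ge1$.

Take $\rho=1-1/(2\sqrt\chi)$, so that $\zeta\le\rho^2$. The norm $W(\xi)=\sup_{k\ge0}\rho^{-k}\|\mathcal T^k\xi\|$ lies between $\|\xi\|$ and $\mathcal O(\sqrt\chi)\|\xi\|$, and it satisfies $W(\mathcal T\xi)\le\rho W(\xi)$.

Because $\alpha\lambda_n\le4$, Assumption 3 holds with $A=\mathcal O(\sqrt{n\chi})$. Apply Theorem 4 with $d=1$, $\varepsilon=1/2$ and radius $\mathcal O(\sqrt\chi)R$, and note that $\sqrt\rho\le e^{-1/(4\sqrt\chi)}$. ∎
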